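\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\lqqd}{\hfill $\square$\par\medskip}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\X}{{\mathcal{X}}}
\newcommand{\G}{{\mathcal{G}}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\mass}{\operatorname{mass}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{On the number of controllable group codes over $\Z_{p^r}$ with prescribed information group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convolutional code over a finite field has a length, a dimension and a number of states, and the number of codes with given parameters is known. For a group code with alphabet $\Z_{p^r}^n$, the dimension splits into two invariants. One is the type $\lambda$ of the code as a module over Laurent series. The other is the information group $U$, formed by the symbols that can leave the zero state. The type $\mu$ of $U$ may differ from $\lambda$.

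In this work we count the controllable time-invariant group codes over $\Z_{p^r}^n$ with prescribed type, information group and number $p^m$ of states, for every prime $p$ and all $r,n,m$. The generating function is an explicit product over the cells of $\lambda$, multiplied by the coefficient of the Hall--Littlewood polynomial of index $\mu$ in the Macdonald polynomial of index $\lambda$. We deduce product formulas for cyclic and for elementary abelian information groups, and for the total number of codes of each type. We also find the limiting distribution, as $m\to\infty$, of the information group of a random code of fixed type and length.
\end{abstract}

\textbf{keywords}
Group Code, Finite State Machine, Control, Enumeration, Macdonald Polynomial.

\section{Introduction}

Group codes extend convolutional codes to alphabets that are groups. The alphabets $\Z_M^n$, where $\Z_M$ is the ring of integers modulo $M$, are those suited to phase modulation. By the Chinese remainder theorem it is enough to study the case $M=p^r$, with $p$ prime.

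Every time-invariant group code over a finite alphabet is produced by a canonical finite state machine, with an information group $U$ and a state group $S$ \cite{forney,loeliger}. The order of $U$ fixes the rate, and the order of $S$ fixes the size of the trellis. Controllability ties the two groups together. Arpasi \cite{arpasi} studied abelian encoders with $U=\Z_p$, found that control forces $S$ to be elementary abelian, and proposed elementary abelian and cyclic information groups as the next cases. We keep his point of view, in which $U$ is the given object, and ask a quantitative question:
\begin{quote}
\emph{How many controllable group codes over $\Z_{p^r}^n$ have a given information group $U$ and a given number of states?}
\end{quote}

Over a field this is the classical enumeration of convolutional codes and minimal encoders \cite{shusta,odonoghue}. Over $\Z_{p^r}$ there is a developed structure theory \cite{massey,fagnani96,fagnani01,kuijper}, but we know of no corresponding enumeration for $r\geq2$. The new difficulty is that the module type of a code does not determine its information group.

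The answer involves Macdonald polynomials. The closest earlier work is that of Mellit \cite{mellit}, who obtained them from weighted counts of vector bundles with a nilpotent endomorphism on a curve over a finite field. In Section 4 we carry his strategy (a local factorization, a two-point count, and triangularity) over to machines on abelian $p$-groups, where there is no ground field. This gives only ratios of weighted counts of machines without outputs. To reach the exact number of codes we need two further arguments, one about output maps and one about quotients of the alphabet.

The paper is arranged in the following way.\\
\underline{Section 2} recalls group codes, machines and minimal encoders. This material is essentially standard, and we prove it in the form that we use.\\
\underline{Section 3} states the facts about symmetric functions that we quote.\\
\underline{Section 4} counts machines according to their information group.\\
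\underline{Section 5} counts codes. It contains the following results.
\begin{itemize}
\item An exact formula for the number of controllable codes over $\Z_{p^r}^n$ with any given type, information group and number of states (Theorem \ref{theo:main}).
\item Product formulas for all the codes of one type, and for those whose information group is cyclic or elementary abelian (Corollaries \ref{cor:total} and \ref{cor:two}).
\item For fixed type and length, the information group of a random code with many states is asymptotically distributed as the top of a random chain of subgroups with elementary abelian factors (Corollary \ref{cor:asym}). For instance, the proportion of systematic codes among the free controllable codes of length $2$ and rank $1$ over $\Z_4$ tends to $2/3$.
\end{itemize}

\section{Group codes and their information groups}

Fix a prime $p$ and a length $n\geq1$. For an abelian group $G$ we write $G[k]=\{g\,;\,kg=0\}$. For a partition $\lambda$, the group of \emph{type} $\lambda$ is $G_\lambda=\bigoplus_i\Z_{p^{\lambda_i}}$. The conjugate partition is $\lambda'$, and $\eta(\lambda)=\sum_i(i-1)\lambda_i$. The dominance relation $\mu\leq\lambda$ means that $|\mu|=|\lambda|$ and $\mu'_1+\dots+\mu'_j\geq\lambda'_1+\dots+\lambda'_j$ for all $j$.

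To treat all $r$ together, let $Y=(\Z[1/p]/\Z)^n$, so that $Y[p^r]\cong\Z_{p^r}^n$. Since $Y$ is divisible, homomorphisms into $Y$ extend from subgroups. Also $|\mathrm{Hom}(G_\lambda,Y)|=|G_\lambda|^n$, and $Y/K\cong Y$ for every finite subgroup $K$. On bi-infinite sequences, $z$ denotes the delay $(zx)_i=x_{i-1}$.

\begin{definition}\label{def:code}
A \textbf{group code} is a closed subgroup $C\subset Y[p^r]^{\Z}$, for some $r$, with $zC=C$. Its \textbf{past} $L$ consists of the codewords vanishing at all times $i\geq0$, and its \textbf{future} $F$ of those vanishing at all times $i<0$. Its \textbf{information group} and its \textbf{state group} are
\[
U=\{c_0\,;\,c\in F\}\subset Y,\qquad S=C/(L+F).
\]
Put $W=\bigcup_k z^{-k}F$. The code is \textbf{controllable} if $C=L+W$.
\end{definition}

Codes are counted as subsets of $Y^\Z$, not up to equivalence. Every group code is a shift of finite type \cite{kitchens}. Hence a codeword vanishing on a long enough interval around $0$ lies in $L+zF$. So this subgroup is open, and $S$ is finite. We write $|S|=p^m$.

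As $S$ is finite, controllability means that $C=L+z^{-k}F$ for some $k$. This is the usual condition that the past of any codeword can be joined to the future of any other in $k$ steps. In a controllable code $W$ is dense, because $C=z^{-k}L+W$ for every $k$.

\subsection{Machines and minimal encoders}

\begin{definition}
A \textbf{machine} is a quadruple $M=(B,S,\pi,\nu)$, where $B,S$ are finite abelian $p$-groups and $\pi,\nu:B\to S$ are surjective homomorphisms. Its information group is $U=\ker\pi$, and $m(M)=\log_p|S|$. An isomorphism of machines is a pair of group isomorphisms commuting with $\pi$ and $\nu$.
\end{definition}

Thus the branch group $B$ is an abelian extension of $U$ by $S$, while $\pi$ gives the present state of a branch and $\nu$ gives its next state. The group of \emph{paths} of $M$ is $X=\{x\in B^\Z\,;\,\nu x_i=\pi x_{i+1}\}$. Its subgroups $L,F,W$, and controllability, are defined as for codes.

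Codes and path groups are both examples of the following notion. A \emph{system} $(X,z,L,F)$ consists of a compact Hausdorff abelian group $X$ killed by a power of $p$, a topological automorphism $z$, and closed subgroups $L,F$ such that $L+zF$ is open and
\[
z^{-1}L\subset L,\qquad zF\subset F,\qquad L\cap F=\bigcap_kz^{-k}L=\bigcap_kz^kF=0 .
\]
A system has a machine, with
\begin{equation}\label{eq:machine}
B=X/(L+zF),\qquad S=X/(L+F),
\end{equation}
where $\pi$ is induced by the identity and $\nu$ by $z^{-1}$. Here $\ker\pi\cong F/zF$ and $\ker\nu\cong zL/L$.

\begin{lemma}\label{lem:system}
The passages from machines to systems and from systems to machines are mutually inverse, up to natural isomorphism. In particular they preserve automorphism groups.
\end{lemma}
\textbf{Proof.-} In a machine every branch lies on a path, and a path through the zero state can be cut there. So $x\mapsto x_0$ and $x\mapsto\pi x_0$ identify (\ref{eq:machine}) with the original machine.

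Conversely, given a system, let $\Phi(x)_i$ be the class of $z^{-i}x$ in $B$. Then $\Phi$ is a continuous homomorphism into the path group, and it commutes with $z$. It sends $L$ into the past and $F$ into the future.

We have $\Phi(x)_i=0$ exactly when $x=l_i+f_i$ with $l_i\in z^iL$ and $f_i\in z^{i+1}F$. If this holds for $i$ and $i+1$, then $l_{i+1}-l_i=f_i-f_{i+1}\in z^{i+1}(L\cap F)=0$. So if it holds for all $i\geq0$, then $f_0\in\bigcap_kz^kF=0$ and $x\in L$. In the same way, if it holds for all $i<0$, then $x\in F$. In particular $\Phi$ is injective.

Suppose that $\Phi(x)$ agrees with a path $b$ on an interval ending at time $i-1$. Then $b_i-\Phi(x)_i\in\ker\pi$ is the class of some $f\in F$, and $\Phi(x+z^if)$ agrees with $b$ for one more step. So the image of $\Phi$ is dense, and by compactness $\Phi$ is onto. \lqqd

For a machine with $p^rB=0$, the group $W$ is the kernel of $\pi-z\nu$ on the Laurent series $B((z))$. It is a finitely generated module over $\Z_{p^r}((z))$, a ring in which every ideal is generated by a power of $p$. Hence
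\[
W\cong G_\lambda((z))
\]
for a unique partition $\lambda$, which we call the \textbf{type} of the machine, system or code. Compare the encoding group of \cite{fagnani01}. The type of a code has at most $n$ parts. A controllable code lies in $Y[p^r]^\Z$ exactly when $\lambda_1\leq r$.

\begin{example}\label{ex:z4}
Consider the code over $\Z_4^2$ with codewords $c_i=(2u_i,u_{i-1})$, where $u\in\Z_4^\Z$. Here $W$ is freely generated by $(2,z)$, so the type is $(2)$. The state at time $0$ is $u_{-1}$ modulo $2$. The information group is $2\Z_4^2\cong\Z_2^2$, which has type $(1,1)$.
\end{example}

A \emph{lattice} in $W$ is a finitely generated $\Z[[z]]$-submodule that spans $W$ over $\Z((z))$. The future $F$ is a lattice, and any other lattice $F'$ satisfies $z^kF\subset F'\subset z^{-k}F$ for some $k$. So the relative index $[F:F']=[F:F\cap F']/[F':F\cap F']$ is defined. Since $[zF:zF']=[F:F']$, the index $[F:zF]$ is the same for all lattices, and it equals $|G_\lambda|$.

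\begin{lemma}\label{lem:type}
If a machine has type $\lambda$ and its information group has type $\mu$, then $\mu\leq\lambda$. The reversed machine $(B,S,\nu,\pi)$ also has type $\lambda$.
\end{lemma}
\textbf{Proof.-} The group $F[p^j]$ is a lattice in $W[p^j]$. So $F[p^j]/zF[p^j]$ has order $p^{\lambda'_1+\dots+\lambda'_j}$. It embeds in $U[p^j]$, and equals $U$ for large $j$. This proves $\mu\leq\lambda$.

Its image in $U$ is $B_j\cap\ker\pi$, where $B_j=\{x_0\,;\,x\in X[p^j]\}$. Shift invariance gives $\pi B_j=\nu B_j$, so $|B_j\cap\ker\pi|=|B_j\cap\ker\nu|$. The reversed machine has the same groups $B_j$, and therefore the same type. \lqqd

\begin{definition}
An \textbf{encoder} is a machine together with a homomorphism $\omega:B\to Y$. It produces the code $\omega(X)$. It is \textbf{minimal} if
\begin{enumerate}
\item[(i)] $\omega$ is injective on $\ker\pi$, and
\item[(ii)] the only one-sided path $(x_i)_{i\geq0}$ with all $\omega x_i=0$ is the zero path.
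\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:minimal}
For a minimal encoder, $\omega:X\to\omega(X)$ is an isomorphism of systems. Every group code is produced by a minimal encoder, which is unique up to a unique isomorphism.
\end{lemma}
\textbf{Proof.-} By (ii), $\omega$ is injective on $X$, and the preimage of the past of the code is $L$. By (ii) and compactness, there is $k$ such that every path of length $k$ with zero output begins with the zero branch. So if $\omega x_i=0$ for all $i<0$, then $x_i=0$ for $i\leq-k$. Induction using (i) then gives $x_i=0$ for all $i<0$. Thus the preimage of the future is $F$, which proves the first assertion.

Uniqueness now follows from Lemma \ref{lem:system}. For existence, take the machine (\ref{eq:machine}) of the code, with $\omega$ induced by $c\mapsto c_0$. On paths, $\omega$ is the inverse of $\Phi$, and this gives (i) and (ii). \lqqd

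\section{Macdonald polynomials and abelian $p$-groups}

From now on $T$ is an indeterminate, and
\[
t=1/p,\qquad q=p^nT,\qquad (u)_\infty=\prod_{k\geq0}(1-uq^k).
\]
In a product over the cells $(i,j)$ of $\lambda$, where $1\leq j\leq\lambda_i$, we write $a=\lambda_i-j$ and $l=\lambda'_j-i$ for the arm and the leg.

Let $P_\lambda=P_\lambda(x;q,t)$ be the Macdonald symmetric function, and let $H_\mu=P_\mu(x;0,t)$ be the Hall--Littlewood function. Define $c_{\lambda\mu}$ and $f^\beta_{\sigma\mu}$ by
\begin{equation}\label{eq:c}
P_\lambda=\sum_{\mu}c_{\lambda\mu}H_\mu,\qquad H_\sigma H_\mu=\sum_\beta f^\beta_{\sigma\mu}H_\beta .
\end{equation}
Put also
\[
b_\lambda(q)=\prod_{(i,j)\in\lambda}\frac{1-q^at^{l+1}}{1-q^{a+1}t^l},\qquad b_\lambda=b_\lambda(0).
\]
We use the following known facts.

\medskip\noindent\textbf{(F1)} We have $c_{\lambda\lambda}=1$, and $c_{\lambda\mu}=0$ unless $\mu\leq\lambda$. Also $P_\lambda(x;1,t)=\prod_je_{\lambda'_j}$, where $e_k=H_{(1^k)}$ is the elementary symmetric function \cite[VI.4]{macdonald}. The product $c_{\lambda\mu}\prod_{(i,j)\in\lambda}(1-q^at^{l+1})$ is a polynomial in $q$ \cite{hhl}. So $c_{\lambda\mu}$ has no pole in $|q|\leq1$, and $c_{\lambda\mu}\equiv\delta_{\lambda\mu}$ modulo $q$.

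\medskip\noindent\textbf{(F2)} We have $|\Aut G_\mu|=t^{-|\mu|-2\eta(\mu)}b_\mu$. The number of subgroups of $G_\beta$ of type $\mu$ with quotient of type $\sigma$ is $t^{\eta(\sigma)+\eta(\mu)-\eta(\beta)}f^\beta_{\sigma\mu}$ \cite[II.1, III.3]{macdonald}.

\medskip\noindent\textbf{(F3)} Let $Q_{\beta/\sigma}=\sum_\mu f^\beta_{\sigma\mu}b_\mu H_\mu$ be the skew Hall--Littlewood function. Then
\begin{equation}\label{eq:trace}
\sum_{\beta,\sigma}q^{|\sigma|}\frac{b_\sigma}{b_\beta}Q_{\beta/\sigma}(x)Q_{\beta/\sigma}(y)
=\frac1{(q)_\infty}\sum_\lambda b_\lambda(q)P_\lambda(x)P_\lambda(y).
\end{equation}
Indeed, both sides equal $(q)_\infty^{-1}\prod_{i,j}(tx_iy_j)_\infty/(x_iy_j)_\infty$. On the right this is the Cauchy identity \cite[VI.4]{macdonald}. On the left it is the partition function of the periodic Hall--Littlewood measure; see \cite{koshida} and \cite[Section 2.3]{he}.

\medskip\noindent\textbf{(F4)} In $n$ variables, $P_\lambda$ vanishes if $\lambda$ has more than $n$ parts. Otherwise $P_{\lambda+\mathbf 1}=x_1\cdots x_nP_\lambda$, where $\mathbf1=(1^n)$. This rule extends $P_\lambda$, $H_\mu$ and $c_{\lambda\mu}$ to the set $\Lambda$ of weakly decreasing $n$-tuples of integers, with $c_{\lambda+\mathbf1,\mu+\mathbf1}=c_{\lambda\mu}$. The $P_\lambda$ with $\lambda\in\Lambda$ are a basis of the symmetric Laurent polynomials. They are orthogonal for
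\[
\langle f,g\rangle=\frac{\int f(x)g(x^{-1})\Delta_q}{\int\Delta_q},\qquad
\Delta_q=\prod_{i\neq j}\frac{(x_i/x_j)_\infty}{(tx_i/x_j)_\infty}.
\]
Here $\int$ is the mean over the unit torus, taken coefficientwise in $q$. With $\tau=(1,t,\dots,t^{n-1})$ and $\lambda$ a partition with at most $n$ parts, we have \cite[VI.6, VI.9]{macdonald}
\begin{align}
P_\lambda(\tau)&=t^{\eta(\lambda)}\prod_{(i,j)\in\lambda}\frac{1-q^{j-1}t^{n-i+1}}{1-q^at^{l+1}},\label{eq:eval}\\
\langle P_\lambda,P_\lambda\rangle&=\frac1{b_\lambda(q)}\prod_{(i,j)\in\lambda}\frac{1-q^{j-1}t^{n-i+1}}{1-q^jt^{n-i}},\label{eq:norm}\\
\frac{\int\Delta_q}{\int\Delta_0}&=\prod_{i=1}^{n-1}\frac{(qt)_\infty(qt^i)_\infty}{(q)_\infty(qt^{i+1})_\infty}.\label{eq:ct}
\end{align}

\section{The machines $(B,S,\pi,\nu)$ with $\ker\pi\cong G_\mu$}

In this section machines need not be controllable. We vary the information group of a machine by changing its future, while the following data stay fixed.

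\begin{definition}
The \textbf{core} of a machine is $\X=(X,z,L,F[p])$. An isomorphism of cores is a topological group isomorphism that commutes with $z$ and matches the two distinguished subgroups.
\end{definition}

We have $W=\{x\,;\,z^kx\to0\text{ as }k\to\infty\}$, and a Laurent series acts on $W$ by a sum that converges in $X$. So an isomorphism of cores restricts to an isomorphism of the modules $W$. Hence the core determines the type, the group $\ker\nu\cong zL/L$, and whether the machine is controllable. Put
\[
\Omega_\X(\mu)=\sum_M\frac{q^{m(M)}}{|\Aut M|},
\]
summed over the isomorphism classes of machines with core isomorphic to $\X$ and information group of type $\mu$. Only finitely many machines have given $|U|$ and $|S|$, so all sums of this kind are well-defined power series.

\begin{lemma}\label{lem:standard}
For a machine of type $\lambda$, there is an isomorphism of modules $G_\lambda((z))\to W$ that maps $G_\lambda[p][[z]]$ onto $F[p]$.
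\end{lemma}
\textbf{Proof.-} The module $F[p]$ is free over the discrete valuation ring $\Z_p[[z]]$. Its submodules $F[p]\cap p^{j-1}W$ form a chain of direct summands, of ranks $\lambda'_j$. So $F[p]$ has a basis of the form $p^{\lambda_i-1}w_i$, with $w_i\in W$. The $w_i$ define a homomorphism $G_\lambda((z))\to W$ that is injective on $p$-torsion. It is therefore injective, and it is onto because the two modules have the same length. \lqqd

\begin{lemma}\label{lem:factor}
There are series $\gamma_{\lambda\mu}\in\Q[[q]]$, with $\gamma_{\lambda\lambda}=1$ and $\gamma_{\lambda\mu}=0$ unless $\mu\leq\lambda$, such that every core $\X$ of type $\lambda$ satisfies
\[
\Omega_\X(\mu)=\gamma_{\lambda\mu}\,\Omega_\X(\lambda).
\]
\end{lemma}
\textbf{Proof.-} When a group acts on a set with finite stabilizers, call \emph{mass} the sum of $1/|\text{stabilizer}|$ over the orbits. By the orbit-stabilizer theorem, if all fibres of an equivariant map have $k$ elements, then the mass of its source is $k$ times the mass of its target. Likewise, restricting an action to a subgroup of index $k$ multiplies the mass by $k$.

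\underline{Objects that depend only on $\lambda$.} Let $W=G_\lambda((z))$ and $F^*=G_\lambda[[z]]$. Let $\mathcal L$ be the set of lattices $F\subset W$ with $F[p]=F^*[p]$. Let $\Gamma$ be the group of module automorphisms of $W$ that fix $W[p]$ pointwise. It acts on $\mathcal L$, and it preserves the type of $F/zF$.

For $F\in\mathcal L$ put $I_j(F)=p^{j-1}(F[p^j])\cong F[p^j]/F[p^{j-1}]$. Then
\[
I_j(F)\subset F^*[p]\cap p^{j-1}W=I_j(F^*),\qquad [F^*:F]=\prod_j[I_j(F^*):I_j(F)].
\]
So $[F^*:F]=p^{d(F)}$ with $d(F)\geq0$. For $g\in\Gamma$ we have $I_j(gF)=gI_j(F)=I_j(F)$, so $d$ is constant on $\Gamma$-orbits.

Let $\Gamma_F$ be the stabilizer of $F$. The orbit $\Gamma_FF^*$ is finite, because all its members lie between $z^kF$ and $z^{-k}F$ for a fixed $k$. Similarly $\Gamma_{F^*}F$ is finite. Fix a representative $F$ of each $\Gamma$-orbit in $\mathcal L$, and put
\[
\rho(F)=\frac{|\Gamma_{F^*}F|}{|\Gamma_FF^*|},\qquad
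\gamma^0_{\lambda\mu}=\sum_F\rho(F)\,q^{d(F)},
\]
where the sum is over the representatives with $F/zF$ of type $\mu$.

\underline{The machines with a given core.} Identify the module of $\X$ with $G_\lambda((z))$ by Lemma \ref{lem:standard}, and let $F\in\mathcal L$. Then $L\cap F=0$, because this group has no element of order $p$. Also $F$ contains a delay of the original future with finite index, so $F$ is closed and $L+zF$ is open. Thus $(X,z,L,F)$ is a system, and it gives a machine $M_F$ with core $\X$. Since $L$ meets $F$ and $F^*$ trivially,
\[
m(M_F)=m(M_{F^*})+d(F).
\]
Let $\G=\Aut\X$, which acts on $\mathcal L$. By Lemma \ref{lem:system}, the classes of machines with core $\X$ correspond to the $\G$-orbits in $\mathcal L$, and $\Aut M_F$ is the stabilizer of $F$.

Let $\G_0$ be the kernel of the action of $\G$ on $X[p]/(L[p]+zF^*[p])$. In the machine $M_{F^*}$, this quotient embeds in $B$ by $x\mapsto x_0$. So $\G_0$ has finite index. For $g\in\G_0$ and $x\in X[p]$ we have $(gx)_0=x_0$, and hence $gx=x$, because $g$ commutes with $z$. Therefore $\G_0$ acts on $W$ through $\Gamma$.

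\underline{Comparison of masses.} We take masses with respect to $\G_0$. The lattices with a given value of $d$ form finitely many $\G$-orbits, and so finitely many orbits under $\G_0$ and under $\Gamma$. Cores of type $\lambda$ exist (take $B=G_\lambda$ and $S=0$), so this shows that $\gamma^0_{\lambda\mu}\in\Q[[q]]$.

The orbit of pairs $\Gamma\cdot(F,F^*)$ projects onto $\Gamma F$ with fibres of size $|\Gamma_FF^*|$, and onto $\Gamma F^*$ with fibres of size $|\Gamma_{F^*}F|$. Hence $\mass(\Gamma F)=\rho(F)\mass(\Gamma F^*)$. Summing over the $\Gamma$-orbits gives
\[
[\G:\G_0]\;\Omega_\X(\mu)=q^{m(M_{F^*})}\mass(\Gamma F^*)\;\gamma^0_{\lambda\mu}.
\]
The orbit of $F^*$ gives $\gamma^0_{\lambda\lambda}$ a positive constant term. So we may take $\gamma_{\lambda\mu}=\gamma^0_{\lambda\mu}/\gamma^0_{\lambda\lambda}$. The vanishing statement follows from Lemma \ref{lem:type}. \lqqd

\begin{theorem}\label{theo:gamma}
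For all partitions $\lambda$ and $\mu$,
\[
\gamma_{\lambda\mu}\,\frac{|\Aut G_\mu|}{|\Aut G_\lambda|}=t^{\eta(\lambda)-\eta(\mu)}c_{\lambda\mu}.
\]
\end{theorem}
\textbf{Proof.-} Let $\Omega_\lambda(\mu,\kappa)$ be the sum of $q^{m(M)}/|\Aut M|$ over the classes of machines of type $\lambda$ with $\ker\pi$ of type $\mu$ and $\ker\nu$ of type $\kappa$. The core determines $\kappa$, so Lemma \ref{lem:factor} gives $\Omega_\lambda(\mu,\kappa)=\gamma_{\lambda\mu}\Omega_\lambda(\lambda,\kappa)$. By Lemma \ref{lem:type}, $\Omega_\lambda$ is symmetric in its two arguments. Therefore
\begin{equation}\label{eq:rankone}
\Omega_\lambda(\mu,\kappa)=\gamma_{\lambda\mu}\gamma_{\lambda\kappa}\,\Omega_\lambda(\lambda,\lambda).
\end{equation}

Now count the machines without regard to their type. Those with $B\cong G_\beta$ and $S\cong G_\sigma$ are the orbits of $\Aut G_\beta\times\Aut G_\sigma$ on pairs of surjections. Each possible kernel belongs to $|\Aut G_\sigma|$ surjections. So (F2) gives
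\[
\sum_\lambda\Omega_\lambda(\mu,\kappa)=t^{|\mu|+\eta(\mu)+\eta(\kappa)}\sum_{\beta,\sigma}q^{|\sigma|}\frac{b_\sigma}{b_\beta}f^\beta_{\sigma\mu}f^\beta_{\sigma\kappa}.
\]
Multiply by $t^{-|\mu|-\eta(\mu)-\eta(\kappa)}b_\mu b_\kappa H_\mu(x)H_\kappa(y)$, and sum over $\mu$ and $\kappa$. Put $\Psi_\lambda=\sum_{\mu\leq\lambda}\gamma_{\lambda\mu}t^{-\eta(\mu)}b_\mu H_\mu$. By (\ref{eq:rankone}) and (\ref{eq:trace}),
\[
\sum_\lambda t^{-|\lambda|}\Omega_\lambda(\lambda,\lambda)\Psi_\lambda(x)\Psi_\lambda(y)
=\frac1{(q)_\infty}\sum_\lambda b_\lambda(q)P_\lambda(x)P_\lambda(y).
\]

Fix a degree, and refine dominance to a total order. In the basis $H_\mu(x)H_\kappa(y)$, each side is a factorization of the same matrix as lower triangular times diagonal times upper triangular. The right side shows that this matrix is nonsingular over $\Q((q))$. Such a factorization is unique once the triangular factors are scaled to have unit diagonal. Hence $\Psi_\lambda=t^{-\eta(\lambda)}b_\lambda P_\lambda$. Comparing coefficients and using (F2) gives the result. \lqqd

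\section{The controllable codes with $U\subset Y$ prescribed}

Let $\lambda$ be a partition with at most $n$ parts, and let $U\subset Y$ be a finite subgroup. Define
\[
N_\lambda(U)=\sum_C T^{m(C)},
\]
summed over the controllable codes of type $\lambda$ whose information group is exactly $U$. These are codes over $\Z_{p^r}^n$ for every $r\geq\lambda_1$.

We first show that adding outputs respects the factorization of Section 4. In the next lemma $\omega$ varies and the machine is fixed.

\begin{lemma}\label{lem:output}
Let $M$ be a machine with core $\X$, and let $\iota:\ker\pi\to Y$ be an injective homomorphism. The number of extensions $\omega:B\to Y$ of $\iota$ that give a minimal encoder is $\varepsilon(\X)|S|^n$, where $\varepsilon(\X)$ depends only on $\X$ and $n$.
\end{lemma}
\textbf{Proof.-} The group of one-sided paths is $X/L$. The map $z^{-1}$ acts on it, and $F$ embeds in it. The groups
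\[
D=(X/L)[p],\qquad E=D/zF[p],\qquad E_0=F[p]/zF[p]
\]
depend only on the core. The map $X/L\to B$ has kernel $zF$, and the preimage of $\ker\pi$ is $F$. So $E$ embeds in $B$, with $E\cap\ker\pi=E_0$.

The one-sided paths with zero output form a $p$-group. Hence condition (ii) fails exactly when there is a nonzero $x\in D$ such that $\omega$ kills the class of $z^{-i}x$ in $E$ for all $i\geq0$. This is a condition on $\omega|_E:E\to Y[p]$, and it is stated in terms of the core alone.

There are $|S|^n$ extensions of $\iota$. Every homomorphism $E\to Y[p]$ that agrees with $\iota$ on $E_0$ is the restriction of the same number of them, namely $[B:E+\ker\pi]^n$. So the proportion that satisfies (ii) depends only on $\X$ and $\iota|_{E_0}$. Finally, $\Aut Y[p]$ preserves the condition and acts transitively on the injections $E_0\to Y[p]$. So the proportion does not depend on $\iota$. \lqqd

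\begin{lemma}\label{lem:ratio}
The series $N_\lambda(U)$ depends only on $\lambda$ and on the type $\mu$ of $U$. Writing it as $N_{\lambda\mu}$, and putting $A_\lambda=N_{\lambda\lambda}$, we have
\[
N_{\lambda\mu}=t^{\eta(\lambda)-\eta(\mu)}c_{\lambda\mu}A_\lambda .
\]
\end{lemma}
\textbf{Proof.-} By Lemma \ref{lem:minimal}, codes correspond to classes of minimal encoders, and $\Aut M$ acts freely on the minimal output maps of $M$. If $\ker\pi$ has type $\mu$, there are $|\Aut G_\mu|$ isomorphisms $\iota:\ker\pi\to U$. Since $|S|^nT^m=q^m$, Lemma \ref{lem:output} gives
\[
N_\lambda(U)=|\Aut G_\mu|\sum_\X\varepsilon(\X)\,\Omega_\X(\mu),
\]
summed over the classes of controllable cores of type $\lambda$. Now apply Lemma \ref{lem:factor} and Theorem \ref{theo:gamma}. \lqqd

It remains to find $A_\lambda$. We will not need to compute $\varepsilon(\X)$, because the isomorphisms $Y/K\cong Y$ give enough equations.

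\begin{lemma}\label{lem:homog}
\begin{enumerate}
\item $N_{\lambda+\mathbf1,\mu+\mathbf1}=N_{\lambda\mu}$.
\item The number of controllable codes, of all types together, with $p^m$ states and information group $U$ has the same finite value $h_m$ for all finite $U\supset Y[p^m]$.
\end{enumerate}
\end{lemma}
\textbf{Proof.-} Let $K\subset Y$ be a finite subgroup. Then $C\mapsto C/K^\Z$ is a bijection from the codes containing $K^\Z$ to the codes over $Y/K\cong Y$. The groups $L,F,W$ of the quotient are the images of those of $C$, and $K^\Z\subset L+F$. So the state group and controllability are unchanged, while $U$ becomes $U/K$ and $W$ becomes $W/K((z))$.
\begin{enumerate}
\item The type of $C$ has $n$ nonzero parts exactly when $W[p]=Y[p]((z))$. As $C$ is closed, this means that $C\supset Y[p]^\Z$. Take $K=Y[p]$. Passing to the quotient subtracts $\mathbf1$ from both types.
\item Let $c\in F$. Since $p^mS=0$, we have $p^mc\in zL+zF$. The component in $zL$ is the word with the single symbol $p^mc_0$ at time $0$. Hence $C\supset K^\Z$ with $K=p^mU$. Now $U/K\cong\Z_{p^m}^n$, so $U/K=(Y/K)[p^m]$. Thus the count for $U$ equals the count for $Y[p^m]$. It is finite because there are only finitely many encoders with given $|U|$ and $|S|$.
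\end{enumerate}
\lqqd

\begin{theorem}\label{theo:main}
Let $\lambda$ be a partition with at most $n$ parts, and let $U\subset Y$ be a subgroup of type $\mu$. The number of controllable group codes of type $\lambda$ with information group $U$ and $p^m$ states is the coefficient of $T^m$ in
\begin{equation}\label{eq:main}
N_\lambda(U)=t^{\eta(\lambda)-\eta(\mu)}\,c_{\lambda\mu}\prod_{(i,j)\in\lambda}\frac{1-q^jt^{n-i}}{1-q^{a+1}t^l},
\end{equation}
where $q=p^nT$, $t=1/p$, and $c_{\lambda\mu}$ is defined by (\ref{eq:c}). Moreover, the numbers $h_m$ of Lemma \ref{lem:homog} satisfy
\begin{equation}\label{eq:stable}
\sum_{m\geq0}h_mT^m=\prod_{j\geq1}\prod_{i=1}^{n-1}\frac{1-p^{nj-i}T^j}{1-p^{nj+i}T^j}.
\end{equation}
\end{theorem}
\textbf{Proof.-} \underline{A system of equations.} By item 1 of Lemma \ref{lem:homog}, we may extend $N_{\lambda\mu}$ and $A_\lambda$ to $\Lambda$ by translation, and Lemma \ref{lem:ratio} remains true. Fix $\mu\in\Lambda$ and $m$. For every large $k$, apply item 2 to a group of type $\mu+k\mathbf1$. It shows that the coefficients of $T^m$ in the series $N_{\lambda\mu}$ with $\lambda_n\geq-k$ add up to $h_m$. These coefficients are nonnegative integers. So, with $h=\sum_mh_mT^m$, we obtain the $q$-adically convergent identities
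\begin{equation}\label{eq:system}
\sum_{\lambda\in\Lambda}t^{\eta(\lambda)-\eta(\mu)}c_{\lambda\mu}A_\lambda=h\qquad(\mu\in\Lambda).
\end{equation}
Also $A_0=1$, since the only controllable code with $W=0$ is the zero code.

\underline{A solution.} Put $A^*_\lambda=t^{-\eta(\lambda)}P_\lambda(\tau)/\langle P_\lambda,P_\lambda\rangle$, which is invariant under translation. When $\lambda$ is a partition, (\ref{eq:eval}) and (\ref{eq:norm}) show that $A^*_\lambda$ is the product over cells in (\ref{eq:main}). That product equals $1$ at $q=0$. So, writing $\langle\,,\rangle_0$ for the scalar product at $q=0$, we have $H_\mu(\tau)/\langle H_\mu,H_\mu\rangle_0=t^{\eta(\mu)}$.

The two scalar products are related by $\langle f,g\rangle_0=\langle f,Rg\rangle$, where
\[
R=\frac{\int\Delta_q}{\int\Delta_0}\;\prod_{i\neq j}\frac{(qtx_i/x_j)_\infty}{(qx_i/x_j)_\infty}.
\]
This is a power series in $q$ whose coefficients are symmetric Laurent polynomials. Hence $RH_\mu$ has a $q$-adically convergent expansion in the $P_\lambda$. Since $\langle P_\lambda,RH_\mu\rangle=\langle P_\lambda,H_\mu\rangle_0=c_{\lambda\mu}\langle H_\mu,H_\mu\rangle_0$, the expansion is
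\[
\frac{RH_\mu}{\langle H_\mu,H_\mu\rangle_0}=\sum_{\lambda\in\Lambda}c_{\lambda\mu}\frac{P_\lambda}{\langle P_\lambda,P_\lambda\rangle}.
\]
Evaluating at $\tau$ gives
\begin{equation}\label{eq:system2}
\sum_{\lambda\in\Lambda}t^{\eta(\lambda)-\eta(\mu)}c_{\lambda\mu}A^*_\lambda=R(\tau)\qquad(\mu\in\Lambda).
\end{equation}

\underline{Uniqueness.} Suppose that $A_\lambda\equiv A^*_\lambda$ modulo $q^k$ for all $\lambda$, which is trivially true for $k=0$. Subtract (\ref{eq:system2}) from (\ref{eq:system}). Since $c_{\lambda\mu}\equiv\delta_{\lambda\mu}$ modulo $q$, we get
\[
A_\mu-A^*_\mu\equiv h-R(\tau)\pmod{q^{k+1}}\qquad(\mu\in\Lambda).
\]
The left side is zero for $\mu=0$, so both sides vanish modulo $q^{k+1}$ for every $\mu$. By induction, $A_\lambda=A^*_\lambda$ and $h=R(\tau)$. With Lemma \ref{lem:ratio}, this proves (\ref{eq:main}).

Finally, write $[k]=(qt^k)_\infty$. At $x=\tau$, the product over $i\neq j$ in $R$ is
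\[
\prod_{k=1}^{n-1}\left(\frac{[1+k]\,[1-k]}{[k]\,[-k]}\right)^{n-k}=\prod_{i=1}^{n-1}\frac{[i+1]\,[0]}{[1]\,[-i]}.
\]
Multiplying by (\ref{eq:ct}) gives $h=\prod_{i=1}^{n-1}[i]/[-i]$, which is (\ref{eq:stable}). \lqqd

\begin{corollary}\label{cor:total}
Let $\lambda$ have at most $n$ parts. The number of all controllable codes of type $\lambda$ with $p^m$ states is the coefficient of $T^m$ in
\[
p^{(n-1)|\lambda|-2\eta(\lambda)}\prod_{(i,j)\in\lambda}
\frac{(1-q^{j-1}t^{n-i+1})(1-q^jt^{n-i})}{(1-q^at^{l+1})(1-q^{a+1}t^l)}.
\]
\end{corollary}
\textbf{Proof.-} A homomorphism $G_\mu\to Y$ is injective exactly when it is injective on $G_\mu[p]$. So there are $p^{n|\mu|}\prod_{i=1}^{\mu'_1}(1-t^{n-i+1})$ injections. By (F2) and by (\ref{eq:eval}) at $q=0$, the group $Y$ therefore has $p^{(n-1)|\mu|}t^{\eta(\mu)}H_\mu(\tau)$ subgroups of type $\mu$. Summing (\ref{eq:main}) over $U$ gives $p^{(n-1)|\lambda|}t^{\eta(\lambda)}P_\lambda(\tau)A_\lambda$, and we apply (\ref{eq:eval}). \lqqd

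For the two families of information groups proposed in \cite{arpasi}, the answer is also a product.

\begin{corollary}\label{cor:two}
If $U\subset Y$ is cyclic of order $p^k$, then every controllable code with information group $U$ has type $(k)$, and
\[
N_{(k)}(U)=\prod_{j=1}^k\frac{1-q^jt^{n-1}}{1-q^j}.
\]
If $U\subset Y$ is isomorphic to $\Z_p^k$ and $|\lambda|=k$, then
\[
N_\lambda(U)=q^{\eta(\lambda')}\,t^{\eta(\lambda)-\binom k2}\prod_{i=1}^k(1-t^i)
\prod_{(i,j)\in\lambda}\frac{1-q^jt^{n-i}}{(1-q^at^{l+1})(1-q^{a+1}t^l)}.
\]
\end{corollary}
\textbf{Proof.-} The partition $(k)$ is maximal for dominance, which gives the first part. For the second, use the Hall--Littlewood scalar product on symmetric functions, in which the $b_\mu H_\mu$ are dual to the $H_\mu$. The pairing of $P_\lambda\prod_{(i,j)\in\lambda}(1-q^at^{l+1})$ with $e_k$ is the Kostka coefficient $K_{(1^k)\lambda}(q,t)=q^{\eta(\lambda')}$ \cite[VI.8]{macdonald}. Hence
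\[
c_{\lambda,(1^k)}=b_{(1^k)}\,q^{\eta(\lambda')}\prod_{(i,j)\in\lambda}(1-q^at^{l+1})^{-1},
\]
and we substitute this in (\ref{eq:main}). \lqqd

\begin{example}
Take $p=n=2$ and $\lambda=(2)$. For each of the six cyclic subgroups $U\subset\Z_4^2$ of order $4$,
\[
N_\lambda(U)=\frac{(1-2T)(1-8T^2)}{(1-4T)(1-16T^2)}=1+2T+16T^2+\cdots,
\]
whereas
\[
N_\lambda(2\Z_4^2)=\frac{6T(1-8T^2)}{(1-4T)(1-16T^2)}=6T+24T^2+\cdots.
\]
So there are $18$ codes of this type with two states. To list them, choose a generator $u$ of each of the six subgroups and complete it to a basis $u,v$. Then $W$ is generated by $u+2vz$, by $u+2vz/(1+z)$, or by $2v+uz$. The last family contains Example \ref{ex:z4}.
\end{example}

For the last result, let $\chi_\lambda(U)$ be the number of chains of subgroups
\[
0=U_0\subset U_1\subset\dots\subset U_{\lambda_1}=U,\qquad U_j/U_{j-1}\cong\Z_p^{\lambda'_j}.
\]
For $0<k<n$ put $d_k=\lambda_k-\lambda_{k+1}$ and $\theta_k=\prod_{i=1}^k(1-t^{n-i})\big/\prod_{i=1}^{k-1}(1-t^i)$.

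\begin{corollary}\label{cor:asym}
Fix $p$, $n$ and a partition $\lambda$ with at most $n$ parts, such that $d=\lambda_1-\lambda_n>0$. A subgroup $U\subset Y$ of type $\mu$ is the information group of a controllable code of type $\lambda$ if and only if $\mu\leq\lambda$. In that case, as $m\to\infty$, the number of such codes with $p^m$ states is asymptotic to
\[
\chi_\lambda(U)\;\frac{m^{d-1}p^{nm}}{(d-1)!}\;\prod_{k=1}^{n-1}\frac{\theta_k^{d_k}}{d_k!}.
\]
So the information group of a uniformly random controllable code of type $\lambda$ with $p^m$ states converges in law to the top of a uniformly random chain in $Y$ with factors $\Z_p^{\lambda'_j}$.
\end{corollary}
\textbf{Proof.-} Necessity is Lemma \ref{lem:type}. By (F1) and repeated use of (F2), the function $t^{\eta(\lambda)-\eta(\mu)}c_{\lambda\mu}$ is regular in $|q|\leq1$ and takes the value $\chi_\lambda(U)$ at $q=1$. This value is positive when $\mu\leq\lambda$. Indeed, $\prod_je_{\lambda'_j}$ is a nonnegative combination of Schur functions that contains $s_\lambda$. The Kostka--Foulkes polynomials, which expand Schur functions in the $H_\mu$, have nonnegative coefficients, and $K_{\lambda\mu}(t)\neq0$ \cite[III.6]{macdonald}.

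To study $A_\lambda$ we may assume $\lambda_n=0$, by translation. Its denominators with $l=0$ multiply to $\prod_{k<n}\prod_{j=1}^{d_k}(1-q^j)$, and the others have no zero in $|q|\leq1$. Apart from the denominators with $l=0$, each column of length $k$ contributes $\theta_k$ at $q=1$. So
\[
A_\lambda\sim(1-q)^{-d}\prod_{k<n}\frac{\theta_k^{d_k}}{d_k!}\qquad(q\to1).
\]
Any other pole in the closed unit disc is a root of unity of some order $e\geq2$, and it has order at most $\sum_k\lfloor d_k/e\rfloor<d$. The result follows by partial fractions. \lqqd

The excluded case $d=0$ contains only the code $Y[p^{\lambda_1}]^\Z$.

As an application, consider the free codes of rank $k$ over $\Z_{p^r}$, with $0<k<n$. These are the codes of type $(r^k)$. Such a code is \emph{systematic} if some $k$ coordinates map $F$ isomorphically onto $\Z_{p^r}^k[[z]]$. Reducing modulo $z$ shows that this happens exactly when $U\cong\Z_{p^r}^k$; compare \cite{massey}. There are $p^{(r-1)k(n-k)}\binom nk_p$ such subgroups, where $\binom nk_p$ is the Gaussian coefficient, and each has $\chi_\lambda(U)=1$. The total number of chains in $Y$ is $\binom nk_p^{\,r}$. So, as $m\to\infty$, the proportion of systematic codes among the free controllable codes of rank $k$ with $p^m$ states tends to
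\[
\left(p^{k(n-k)}\Big/\binom nk_p\right)^{r-1}.
\]

\section{Conclusions}

Theorem \ref{theo:main} counts the controllable group codes over $\Z_{p^r}^n$ for every information group, type and number of states. In it the Macdonald parameter $t$ records the prime, and the parameter $q$ records the size of the trellis. At $q=0$ it reduces to the count of subgroups of $\Z_{p^r}^n$, and for $r=1$ to the count of convolutional codes over a prime field.

Two related problems are not settled here. First, our formulas record the order of the state group but not its isomorphism type. Second, Lemmas \ref{lem:output} and \ref{lem:homog} use the divisibility of $Y$, so they do not count the codes contained in a mixed alphabet such as $\Z_4\oplus\Z_2$.

\end{document}
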